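# Inapproximability of the Number of Parameterized Invariants of Symmetric Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traps, siphons and 1-balanced sets can prove safety of all instances of a parameterized Petri net. Esparza, Raskin and Welzel have given a CEGAR loop that turns such proofs into *explanations*: finite sets of parameterized invariants. We ask how small explanations can be made for fully symmetric rings. As in their experiments, we count invariants and disregard finitely many small instances. For every $m$ we construct a ring and a class of WS1S properties for which an explanation always exists, but it is undecidable whether one parameterized trap suffices or more than $m$ invariants are needed. Hence no algorithm approximates the smallest explanation within any function of its size. This also holds for deadlock-freedom. In contrast, the existence of an explanation is decidable. If one exists, the ring has $k$ place names, and the specification is given by an automaton with $2^{O(k)}$ states, then a number of invariants triply exponential in $k$ suffices. We give rings of polynomial size that need this many.

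**Keywords:** parameterized systems, Petri nets, traps, undecidability, WS1S

## 1. Introduction

Structural invariants give short safety proofs for Petri nets. Bozga et al. [2] lifted them to parameterized nets: a single WS1S query decides whether the traps and related invariants of every instance exclude all unsafe markings. A positive answer does not say which invariants matter. The CEGAR loop of Esparza, Raskin and Welzel [5] supplies this information. It finds an invariant of one instance, generalizes it to infinitely many instances, and repeats until the property follows. In a ring, a local invariant is generalized by rotating it through larger rings, and a global one by repeating its period.

The value of the result depends on its size. The tool of [5] ends by deleting redundant invariants, and the experiments count the remaining ones, setting aside the "artifacts" needed only for small instances. On some benchmarks a user who guesses invariants does better than the tool. This raises the question of whether the loop can be improved to return a smallest explanation, or at least a nearly smallest one.

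We show that it cannot, already for fully symmetric rings. For every $m$ there is a fixed ring for which it is undecidable whether a given property has an explanation with one invariant, or only explanations with more than $m$ (Theorem 6). This holds under the promise that an explanation exists and that every single instance is proved by the rotations of one trap. The negative case also covers guessed invariants: no WS1S-definable family with at most $m$ invariants per instance, up to rotation, proves the property. For deadlock-freedom we obtain the same gap with four in place of one (Theorem 7).

The obstacle is minimization alone. We prove that one can decide whether an explanation exists and, if so, compute one (Theorem 10). For specifications given by automata of at most exponential size, its size is at most triply exponential in the number of place names. This bound is optimal, even for a fixed property (Theorem 12).

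The main proof lets a trap spell out the run of a Turing machine, and lets the unsafe markings check it. A marking can only be excluded by some *rotation* of the trap, and this allows it to compare letters at positions related by addition. To obtain the gap, we combine such checks into a tree. A single marking then survives all rotations of $m$ incorrect traps, while the correct trap excludes every such marking.

**Related work.** The closest work is [5], which proves the parametrizations sound but gives no bounds on the size of explanations. Its sequel [6] proves undecidability of *checking* a given family of traps when processes have pointers. In our setting checking is decidable. For regular model checking, [7] and [3] study whether *all* invariants of a given shape prove safety. In particular, [3] shows EXPSPACE-completeness for regular abstraction frameworks, and a doubly exponential lower bound on the automaton for the abstraction. These results do not concern the number of invariants needed.

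The rotations of a local trap act like a forbidden partial word, so our problem is related to unavoidable sets of partial words (see [1]). Encoding computations by unary predicates and addition goes back to Downey [4] and Halpern [8]. We need a version that uses only differences of variables and a common prefix of the run. Our upper bound pumps idempotents, as in work on separation by locally testable languages [11], and uses a theorem of Jecker [9].

## 2. Preliminaries

**Rings.** We follow [5]. Let $[n]=\{0,\dots,n-1\}$, and let $\oplus$ be addition modulo $n$. A (fully symmetric) *ring* $\mathcal N$ has a finite set $P$ of place names and a set of patterns $\langle P_L,P_R,Q_L,Q_R\rangle$ of subsets of $P$. For $n\ge2$, the instance $\mathcal N(n)$ has the places $p(i)$ with $p\in P$ and $i\in[n]$. For each pattern and each $i$ it has the transition
$$P_L\times\{i\}\cup P_R\times\{i\oplus1\}\ \longrightarrow\ Q_L\times\{i\}\cup Q_R\times\{i\oplus1\}.$$
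The two sides are the preset and the postset. All markings we consider are 1-bounded. Markings and sets of places are identified with words of length $n$ over $2^P$.

Initial and unsafe markings are specified in WS1S or, equivalently, by finite automata. A *bad pair* $(M_0,M)$ consists of an initial and an unsafe marking of the same instance.

**Invariants.** An *invariant* is a set $Q$ of places of one of three kinds. For a transition, let $a$ and $b$ be the numbers of places of $Q$ in its preset and postset. The table also gives the three tests of [5].

| Kind | Every transition satisfies | $Q$ *refutes* $(M_0,M)$ if |
|---|---|---|
| trap | $a\ge1\Rightarrow b\ge1$ | $M_0(Q)\ge1$ and $M(Q)=0$ |
| siphon | $b\ge1\Rightarrow a\ge1$ | $M_0(Q)=0$ and $M(Q)\ge1$ |
| 1-balanced | $a=b$ or $a\ge2$ | $M_0(Q)\le1$ and $M(Q)\ge2$ |

If $(M_0,M)$ is refuted, then $M$ is not reachable from $M_0$. A set of invariants *proves* an instance if it refutes all its bad pairs. The rings we construct have one initial marking per instance, and for them we simply say that $Q$ refutes $M$.

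We call $M$ *neutral* if no siphon refutes it and $M(Q)\le M_0(Q)$ for every 1-balanced $Q$. Only traps can refute a neutral marking. In a disjoint union of nets, a set is an invariant of some kind iff all its parts are. So a marking with neutral parts is neutral, and a refuting trap has a refuting part.

**Explanations.** The *parameterized invariants* obtained from $\mathcal N(n)$ are the following families.

- *Local.* For an invariant $Q$ of $\mathcal N(n)$ whose last letter is $\emptyset$, all rotations of the words $Q\emptyset^j$, $j\ge0$.
- *Global.* For an invariant $X^r$ of $\mathcal N(n)$ without empty letters, where $X$ is the shortest period, all rotations of the powers of $X$.

These are the ring parametrizations of [5], except that we also rotate global invariants. All members are invariants of the same kind, because the conditions in the table involve only cyclically adjacent letters and hold for two empty letters.

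**Definition.** An *explanation* is a finite set of parameterized invariants that proves all but finitely many instances. Its *size* is its cardinality.

Whether a given finite set is an explanation can be expressed in WS1S, and so is decidable.

Our lower bounds apply to more general families. An *orbit* is a class of invariants under rotation. A family of invariants is an *$m$-orbit family* if it meets at most $m$ orbits in every sufficiently large instance. It is *regular* if its members of each kind form a regular language, that is, if it is WS1S-definable. An explanation of size $m$ yields a regular $m$-orbit family.

## 3. Path rings

We first construct rings whose useful traps spell out arbitrary words. Let $\Gamma$ be an alphabet with an end symbol $\dashv$, and let $L\ge1$. The *bits* are $s,d_1,\dots,d_{L-1}$ and the letters of $\Gamma$. Put $\Lambda_j=\{d_j\}$ for $j<L$ and $\Lambda_L=\Gamma$. Define
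$$\mathit{next}(d_j)=\Lambda_{j+1},\qquad \mathit{next}(s)=\mathit{next}(\alpha)=\Lambda_1\quad(\alpha\in\Gamma\setminus\{\dashv\}).$$

The *path ring* $\mathcal P(\Gamma,L)$ has place names $p$ and $\bar p$ for every bit $p$. Initially $s(i)$ and all $\bar p(i)$ with $p\ne s$ are marked. The transitions are
$$\begin{aligned}
\text{set:}&\quad \{\bar p(i)\}\to\{p(i)\},\\
\text{clear }(p\ne{\dashv}):&\quad \{p(i)\}\cup \mathit{next}(p)\times\{i\oplus1\}\to\{\bar p(i)\}\cup \mathit{next}(p)\times\{i\oplus1\}.
\end{aligned}$$
A marking is *consistent* if it marks exactly one place of each pair $p(i),\bar p(i)$. Reachable markings are consistent, so the ring is 1-bounded.

A *path from $i$* is a sequence $p_0(i),p_1(i\oplus1),p_2(i\oplus2),\dots$ with $p_0=s$ and $p_{j+1}\in\mathit{next}(p_j)$, which is infinite or ends at a $\dashv$-place. Its *word* is $p_Lp_{2L}\cdots$. We also view a path as a set of places. The paths with a given finite word $v$ belong to one local parameterized invariant in all instances of size at least $L|v|+2$.

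**Lemma 1.** Let $M$ be consistent.

1. $M$ is neutral.
2. Every path is an initially marked trap.
3. A trap that refutes $M$ contains no barred place and some place $s(i)$. With every $p(i)$, $p\neq{\dashv}$, it contains a place of $\mathit{next}(p)\times\{i\oplus1\}$.

*Proof.* (1) Every place can become marked, so only the empty siphon is initially unmarked. By the set transitions, a 1-balanced $Q$ contains $p(i)$ iff it contains $\bar p(i)$. Hence $M(Q)=M_0(Q)$.

(2) A transition that removes a token from a path clears some bit $p(i)$ of it. The next place of the path is then in its postset.

(3) A trap containing $\bar p(i)$ contains $p(i)$, and so is marked at $M$. A refuting trap therefore has no barred place. Being initially marked, it contains some $s(i)$. The last claim is the trap condition for the clear transitions. ∎

## 4. Minimizing explanations

Fix a deterministic Turing machine $U$ with an undecidable halting problem. It has a one-way infinite tape, never leaves it, and does not start in the halting state. Let $\Gamma$ consist of the cell contents of $U$ (tape symbols, possibly with the head and its state) and a separator $\#$. We write $\dashv$ for a cell carrying the head in the halting state, and $\square$ for the blank.

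There is a function $f\colon\Gamma^3\to\Gamma\setminus\{\#\}$ that computes the next content of a cell from the current contents of the cell and its neighbours, treating $\#$ as blank.

### 4.1 Testing a run with differences

Given an input $z$, let $u_0\ge|z|+4$ be a power of two. We define an infinite word $\hat w$, with positions numbered from 1. It has $\#$ exactly at the powers of two. The other positions below $u_0$ are blank, and positions $u_0+1,\dots,2u_0-1$ hold the initial configuration. For every power of two $u\ge u_0$,
$$\hat w[2u+\delta]=\begin{cases}f(\hat w[u+\delta-1],\hat w[u+\delta],\hat w[u+\delta+1])&0<\delta<u,\\ \square&u\le\delta<2u.\end{cases}$$
Until $U$ halts, the block after position $2^tu_0$ holds the configuration at time $t$.

Let $w$ be $\hat w$ cut after its first $\dashv$, if there is one. If $U$ halts on $z$, then $w$ is finite. Otherwise $w$ is infinite, contains no $\dashv$, and is not ultimately periodic.

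An *atom* is a triple $(x,y,\alpha)$ with integers $x<y$ and $\alpha\in\Gamma$. It *starts* at $x$ and has *length* $y-x$. It *holds* in a word $v$ if $v[y-x]$ exists and equals $\alpha$.

A *frame* is a tuple $x_0<\dots<x_4$ with $x_1-x_0\ge u_0$. Its atoms are the seven atoms $(x_i,x_j,\#)$ with $1\le j-i\le2$.

A *test* consists of at most ten atoms called *premises* and one called the *conclusion*. Intuitively, it describes an error. There are four forms.

| Premises | Conclusion | Condition |
|---|---|---|
| none | $(x,x+t,\beta)$ | $t\le2u_0$, $\beta\ne\hat w[t]$ |
| a frame's atoms, and $(x_1,y+j,\alpha_j)$ for $j=-1,0,1$ | $(x_0,y,\beta)$ | $x_2<y<x_3$, $\beta\ne f(\alpha_{-1},\alpha_0,\alpha_1)$ |
| a frame's atoms | $(x_0,y,\beta)$ | $x_3\le y<x_4$, $\beta\ne\square$ |
| a frame's atoms | $(x_0,x_4,\beta)$ | $\beta\ne\#$ |

Translating all coordinates of a test yields a test.

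**Lemma 2.**

1. No test has all its atoms holding in $w$.
2. For every position $t$ of $w$ and every $\beta\ne w[t]$, there is a test with conclusion $(0,t,\beta)$ whose premises hold in $w$ and have length less than $t$.

*Proof.* (1) This is clear for the first form. Suppose the atoms of a frame hold. Then its four gaps are powers of two, and so is the sum of any two adjacent gaps. Hence all gaps equal the same power of two $u\ge u_0$. In each remaining form, the conclusion now contradicts the definition of $\hat w$ at a position in $(2u,4u]$.

(2) For $t\le2u_0$ use the first form. Otherwise $2u<t\le4u$ for a power of two $u\ge u_0$. Take the frame $x_i=iu$ and the form that applies to $y=t$, with the letters $\alpha_j$ read from $w$. All premises have length at most $2u$. ∎

### 4.2 Combining tests

Fix $m\ge1$. A *challenge* is a rooted tree of height at most $m$ with the following structure. Every node has an integer *position* and at most $m$ tests, whose conclusions start at that position. It has one child for each premise of each of its tests, positioned at the start of that premise.

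The *probes* of a node are the conclusions of its tests and, unless it is the root, the premise to which it corresponds. So all probes of a node start at its position. A challenge has at most
$$L:=(10m+1)^m$$
nodes and at most $(m+1)L$ probes.

A word *hits* a node if some probe of the node holds in it. A word $v$ *deviates at* $t$ if $v[t]$ and $w[t]$ exist and differ, and the two words agree before $t$.

**Lemma 3.**

1. Every challenge has a node that $w$ does not hit.
2. Let $v_1,\dots,v_r$, $r\le m$, deviate at $t_1,\dots,t_r$. There is a challenge, depending only on the pairs $(t_j,v_j[t_j])$, in which every $v_j$ hits every node.

*Proof.* (1) We descend from the root, maintaining that the premise of the current node, if any, does not hold in $w$. If none of its conclusions holds either, we are done. Otherwise, by Lemma 2(1), a test whose conclusion holds has a premise that does not. We move to the corresponding child. The descent ends because the tree is finite.

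(2) Assume $t_1\le\dots\le t_r$. Let $\tau_j$ be the test of Lemma 2(2) for $t_j$ and $v_j[t_j]$. Its conclusion holds in $v_j$. Its premises hold in *all* of $v_j,\dots,v_r$, since these words agree with $w$ before $t_j$.

Define $C_h(x)$ for $0\le h\le r$ recursively. Its root has position $x$ and carries the translates by $x$ of $\tau_1,\dots,\tau_h$. Below a premise of the $j$-th test that starts at $x'$, we attach $C_{j-1}(x')$. The height of $C_h(x)$ is at most $h$.

Consider $C_r(0)$. Each $v_j$ hits the root through the conclusion of $\tau_j$. Any other node corresponds to a premise of a translate of some $\tau_j$. It is hit by $v_j,\dots,v_r$ through that premise, and by $v_1,\dots,v_{j-1}$ through its own conclusions. ∎

### 4.3 Encoding challenges as markings

Let $\mathcal N_m=\mathcal P(\Gamma,L)$. This ring does not depend on $z$.

Let $n=Lb$. Take a challenge with all coordinates in $[b]$, and give its nodes distinct numbers in $[L]$. A node with position $x$ and number $\sigma$ has *address* $Lx+\sigma$. The *encoding* of the numbered challenge is the following consistent marking of $\mathcal N_m(n)$.

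- The place $s(i)$ is unmarked iff $i$ is the address of a node.
- For $\alpha\in\Gamma$, the place $\alpha(Ly+\sigma)$ is marked iff the node with number $\sigma$ has a probe $(x,y,\alpha)$.
- All places $d_j(i)$ are unmarked.

The property $\mathit{Safe}_z$ declares exactly the encodings unsafe.

This property is effectively WS1S-definable. There are finitely many choices for the tree, the numbering, and the forms and letters of the tests. For each choice we quantify over the boundedly many coordinates, representing $x$ by the index $Lx$. The remaining conditions use only order, addition of constants and divisibility by $L$.

**Lemma 4.** Let $M$ be an encoding in $\mathcal N_m(Lb)$, and let $\pi$ be a path with word $v$ from the address of a node $\nu$. If $v$ hits $\nu$, then $M(\pi)\ge1$. If $v$ does not hit $\nu$ and $|v|\le b$, then $\pi$ refutes $M$.

*Proof.* Let $Lx+\sigma$ be the address. The first place of $\pi$ and its $d_j$-places are unmarked. Its other places have name $v[t]$ and index $L(x+t)+\sigma \bmod Lb$. Such a place is marked iff $\nu$ has a probe $(x,y,v[t])$ with $y-x\equiv t\pmod b$. This gives the first claim. Since $0<y-x<b$, for $t\le b$ the congruence means $y-x=t$. Together with Lemma 1(2), this gives the second. ∎

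It remains to show that a regular family with few orbits cannot follow an infinite run for long. Call a trap *normal* if it contains $s(0)$, at most $L$ places with name $s$, and no barred place. A normal trap $Q$ contains a path from $0$. Fix an order on the bits, follow the path that always takes the least available successor in $Q$, and let $v(Q)$ be its word.

**Lemma 5.** Suppose $U$ does not halt on $z$, and let $\mathcal F$ be a regular $m$-orbit family. There is $t_0$ such that, in all sufficiently large instances, $v(Q)$ deviates at a position at most $t_0$ for every normal rotation $Q$ of a trap of $\mathcal F$.

*Proof.* Regular languages are closed under taking all rotations, so these $Q$ form a regular language. It has at most $mL$ words of each large length. A regular language with a bounded number of words of each length is a finite union of languages $XY^*Z$, where $X,Y,Z$ are words [10, 12].

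Consider one of them with $Y$ nonempty. As $j$ grows, the chosen path of $XY^jZ$ agrees on longer and longer prefixes with the path chosen by the same rule in $XY^\omega$. In the periodic part, each step of that path is determined by the current bit and the position in $Y$. So its word ends in $\dashv$ or is ultimately periodic, and hence deviates at some position. For large $j$, the word $v(XY^jZ)$ deviates at the same position. Let $t_0$ be the maximum over the finite union. ∎

**Theorem 6.** For every $m\ge1$ and every input $z$, the 1-bounded ring $\mathcal N_m$ and the property $\mathit{Safe}_z$ satisfy:

1. Every instance is proved by the rotations of one trap, and an explanation exists.
2. If $U$ halts on $z$, there is an explanation consisting of one local parameterized trap.
3. Otherwise, every regular $m$-orbit family fails to prove infinitely many instances. In particular, every explanation has size greater than $m$.

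*Proof.* Only instances of size $Lb$ have unsafe markings. By Lemma 3(1), the challenge of each unsafe marking has a node $\nu$ that $w$ does not hit.

(2) Let $w$ be finite and $b\ge|w|$. By Lemma 4, the path with word $w$ from the address of $\nu$ refutes the marking. For large $b$, all these paths belong to one local parameterized trap.

(1) Put $v_t=w[1]\cdots w[t-1]{\dashv}$ for $t<|w|$. If no probe has length $t$, then every probe that holds in $v_t$ holds in $w$, so $v_t$ does not hit $\nu$.

All probes are shorter than $b$. Hence the instance is proved by the paths with word $w$ if $|w|\le b$, and by those with word $v_b$ otherwise.

For finite $w$, an explanation is given by (2). For infinite $w$, take the parameterized traps for $v_1,\dots,v_{(m+1)L+1}$. In every challenge, one of these lengths is not the length of a probe. So they prove all large instances.

(3) Let $\mathcal F$ be such a family, and let $b$ be large. In $\mathcal N_m(Lb)$, consider the orbits of traps of $\mathcal F$ that contain a normal trap. Choose a normal representative of each, say $Q_1,\dots,Q_r$ with $r\le m$.

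By Lemmas 5 and 3(2), there is a challenge in which every $v(Q_j)$ hits every node. It comes from a finite list that is independent of $b$. So, after a translation, its coordinates lie in $[b]$. Let $M$ encode it.

Suppose that $Q\in\mathcal F$ refutes $M$. By Lemma 1, $Q$ is a trap with no barred place and at least one $s$-place. All its $s$-places are at addresses of nodes, so there are at most $L$ of them. Hence $Q$ is a rotation of some $Q_j$, and this rotation moves $s(0)$ to the address of a node. Then $Q$ contains a path from that address with word $v(Q_j)$. Lemma 4 gives $M(Q)\ge1$, a contradiction. ∎

**Remark.** Setting aside small instances matters in (2). If an explanation had to prove every instance, a smallest one could be found by exhaustive search, because only finitely many parameterized invariants have members in the first unproved instance. The gap in terms of orbits does not depend on this convention. In case (2), adding the traps of (1) for the small instances gives a regular family that proves *all* instances with one orbit each.

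### 4.4 Deadlock-freedom

We now move the property into the net. For deadlock-freedom, the unsafe markings are the *dead* ones, which enable no transition.

**Theorem 7.** Given $m$ and $z$, one can compute a 1-bounded, deadlock-free ring for which deadlock-freedom has an explanation. If $U$ halts on $z$, it has one of size at most four. Otherwise all explanations have size greater than $m$.

*Proof.* Take a nondeterministic automaton for the unsafe markings of Theorem 6. We extend $\mathcal N_m$ in three steps.

First, add a disjoint component with place names $(e,c)$, where $e$ is an edge of the automaton and $c\in\{0,1\}$. Its transitions are $\{(e,c)(i)\}\to\{(e',c)(i)\}$ for all $e,e',c$. For a fixed edge $e^*$, the places $(e^*,1)(0)$ and $(e^*,0)(i)$, $i\ne0$, are initially marked.

Second, add initially marked places $\mathit{go}(i)$. Put $\mathit{go}(i)$ into the preset and postset of every transition with index $i$ defined so far, and add the transitions $\{\mathit{go}(i)\}\to\emptyset$.

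Third, add a transition with equal preset and postset on each of the following pairs:

- $(e,c)(i)$ and $p(i)$, if $p$ is a name of $\mathcal N_m$ that is not in the label of $e$;
- $(e,c)(i)$ and $(e',0)(i\oplus1)$, unless $e'$ starts where $e$ ends;
- $(e,c)(i)$ and $(e',1)(i\oplus1)$, unless $e$ ends in a final state and $e'$ starts in an initial state.

The ring is 1-bounded. No trap, 1-balanced set or initially unmarked siphon contains a $\mathit{go}$-place. The transitions of the third step impose no condition on invariants. So the refuting invariants are those of the disjoint union of the two components.

For the upper bounds we use three local invariants and their rotations: the set of all $(e,c)(0)$ as a trap, and the set of all $(e,1)(0)$ both as a trap and as a siphon. A dead marking $M$ that they do not refute marks some $(e_0,1)(0)$, and some $(e_i,0)(i)$ for each $i\ne0$. Since $M$ is dead, $e_0\cdots e_{n-1}$ is an accepting run on an unsafe marking $M'$ that covers the $\mathcal N_m$-part of $M$. Any trap refuting $M'$ also refutes $M$. By Theorem 6(1) and (2), the ring is deadlock-free, has an explanation, and has one of size at most four if $U$ halts.

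Now suppose that $U$ does not halt and that there is an explanation of size at most $m$. Restricting its traps without $\mathit{go}$-places to $\mathcal N_m$ gives a regular $m$-orbit family. By Theorem 6(3), infinitely many instances have an unsafe marking that this family does not refute.

Extend such a marking by an accepting run as above, and leave all $\mathit{go}$-places empty. The result is dead. Its new part is reachable in the new component, so no trap refutes that part. The new part is also neutral, since for fixed $c$ and $i$ a 1-balanced set contains all places $(e,c)(i)$ or none. The old part is neutral by Lemma 1. So the explanation does not refute this marking, a contradiction. ∎

**Corollary 8.** Let $F\colon\mathbb N\to\mathbb N$ be any function. No algorithm, given a 1-bounded ring and a property that has an explanation, always returns an explanation of size at most $F(\mathit{opt})$, where $\mathit{opt}$ is the least possible size. This holds even if the property is deadlock-freedom.

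*Proof.* Let $m=\max\{1,F(0),\dots,F(4)\}$. On the rings of Theorem 7, the output would have size at most $m$ iff $U$ halts on $z$. ∎

## 5. Deciding the existence of explanations

Theorem 6 implies that a smallest explanation may have to come from instances whose size has no computable bound. We show that, if we accept more invariants, instances of bounded size suffice.

Let $\mathcal N$ be any ring with $k$ place names. We read a pair of markings as a word over $\Sigma=2^P\times2^P$. Assume that a nondeterministic automaton $\mathcal A$ with $q$ states accepts the bad pairs.

For each kind of invariant there is a graph on $2^P$ such that a word is an invariant of that kind iff all its cyclically adjacent letters form edges. The pair $(\emptyset,\emptyset)$ is always an edge.

We build a second automaton $\mathcal B$. It guesses a kind and a walk $\emptyset,X_1,\dots,X_\ell=\emptyset$ in the corresponding graph, one letter $X_i$ per input letter. It counts, up to 2, the tokens of both markings on the guessed places, and accepts if the counts are refuting. It has $27\cdot2^k$ states. A word with an accepted factor is itself accepted.

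If a local parameterized invariant from $\mathcal N(\ell)$ refutes a pair, then $\mathcal B$ accepts a cyclic factor of length $\ell$ of that pair. Conversely, an accepted cyclic factor of length $\ell$ gives such an invariant.

Let $d=q+27\cdot2^k$. Let $\varphi$ map a word to its $d\times d$ Boolean transition matrix in the disjoint union of $\mathcal A$ and $\mathcal B$. By Jecker [9, Theorems 1 and 2], every sequence of
$$R=\bigl(2^{4d^2}\bigr)^{(d^2+d+2)/2}$$
Boolean $d\times d$ matrices has a nonempty block of consecutive entries with an idempotent product. Put
$$S=(2R^2|\Sigma|+1)R^2,\qquad W=4S=2^{O(d^4)}.$$
Let $E_K$ be the set of all parameterized invariants obtained from instances of size at most $K$.

**Lemma 9.** If $E_W$ fails to refute a bad pair of length greater than $W$, then for every $K$ the set $E_K$ fails to refute a bad pair of length greater than $K$.

*Proof.* Let $\mu$ be the given pair, of length $n>W$. For each $p\le R$, each residue modulo $p$ and each letter of $\Sigma$, call the first two positions of $\mu$ with that residue and that letter *special*. There are at most $2R^2|\Sigma|$ special positions. So any $S$ consecutive positions contain $R^2$ consecutive positions that are not special.

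Cut $\mu$ into segments of length between $S$ and $2S$. In the $j$-th segment, choose a nonempty factor $e_j$ without special positions such that $\varphi(e_j)$ is idempotent. We choose $e_1$ of some length $\ell\le R$. We choose the others with lengths divisible by $\ell$, by applying Jecker's theorem to $R$ blocks of length $\ell$.

Let $g=\gcd(n,\ell)$. By Dirichlet's theorem there is $t\ge K$ such that $(n+t\ell)/g$ is coprime to $K!$. Obtain $\mu'$ from $\mu$ by replacing $e_1$ with $e_1^{1+t}$ and every other $e_j$ with $e_j^{1+K!}$. Then $\varphi(\mu')=\varphi(\mu)$, so $\mu'$ is a bad pair. Its length $n'$ exceeds $K$, and $n'/g$ is coprime to $K!$. We show that $E_K$ does not refute $\mu'$.

*Local invariants.* Every inserted power is longer than $K$. So a cyclic factor of $\mu'$ of length at most $K$ lies within two cyclically consecutive powers and the word between them. If $\mathcal B$ accepts the factor, it accepts this longer word. By idempotence it also accepts the corresponding cyclic factor of $\mu$. That factor lies in two segments and has length at most $W$. Hence $E_W$ refutes $\mu$, a contradiction.

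*Global invariants.* Suppose $X^{n'/p}$ refutes $\mu'$, where $|X|=p\le K$. Since $p$ divides $n'$ and is coprime to $n'/g$, it divides $g$. So $p\le R$, and $p$ divides $n$ and every $|e_j|$.

The insertions therefore preserve residues modulo $p$. Each inserted letter copies a position that is not special, so the same letter already occurs twice in $\mu$ with the same residue. Hence, counted up to 2, the tokens of $\mu'$ on $X^{n'/p}$ equal those of $\mu$ on $X^{n/p}$. Thus $X^{n/p}$ refutes $\mu$. It is obtained from the invariant $X^2$ of $\mathcal N(2p)$, and $2p\le W$. This is again a contradiction. ∎

**Theorem 10.** It is decidable whether a ring and a WS1S specification have an explanation. If they do, one can compute an explanation of size at most $2^{2^{O((q+2^k)^4)}}$. For $q=2^{O(k)}$ this is $2^{2^{2^{O(k)}}}$.

*Proof.* Every explanation is contained in some $E_K$, and for large $K$ it proves all instances of size greater than $K$. By Lemma 9, an explanation exists iff $E_W$ proves all instances of size greater than $W$. This is a WS1S query. Finally, $|E_W|\le3\sum_{n\le W}2^{kn}$. ∎

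## 6. A triply exponential lower bound

Each kind of object in our construction contributes one exponential. A 1-balanced set relates two processes at exponential distance. These relations force a counter of doubly exponential length. A separate trap is then needed for every binary word of that length.

### 6.1 Delay lines

Let $k\ge2$ and $D=2^k$. The *delay line* has the place names $a$, $g$ and $c_j^0,c_j^1$ for $j<k$, a twin $x'$ for each of these names $x$, and one more name $b$. Initially $g(0)$ and all $a(i)$ are marked. The transitions are:

- $\{x(i)\}\to\{x'(i)\}$ for each name $x$ with a twin;
- $\{g(i)\}\to\{c_j^0(i),c_j^1(i)\}$ for each $j$;
- $\{x_1,x_1',\dots,x_r,x_r'\}\to\{y\}$ for each *rule* $y\Rightarrow x_1\vee\dots\vee x_r$ listed below.

A set $Q$ is 1-balanced iff three conditions hold. It contains both or neither of any two twins. For each $j$, it contains exactly one of $c_j^0(i),c_j^1(i)$ if $g(i)\in Q$, and neither otherwise. And it satisfies every rule, where a place is read as true if it belongs to $Q$.

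So each index $i$ with $g(i)\in Q$ has a binary value $\mathit{val}(i)\in[D]$. The condition $\mathit{val}(i\oplus1)\equiv\mathit{val}(i)+1\pmod D$ has a conjunctive normal form with $O(k^2)$ clauses. We write its literals as the places $c_j^0$ and $c_j^1$. The rules are, for all $j<k$ and all clauses $C$ of this formula:
$$\begin{aligned}
&\text{(R1)}\quad b(i)\Rightarrow c_j^1(i),\\
&\text{(R2)}\quad g(i\oplus1)\Rightarrow g(i)\vee a(i),\\
&\text{(R3)}\quad g(i\oplus1)\Rightarrow a(i)\vee c_0^1(i\oplus1)\vee\dots\vee c_{k-1}^1(i\oplus1),\\
&\text{(R4)}\quad c_j^1(i\oplus1)\Rightarrow g(i)\quad\text{and}\quad c_j^1(i\oplus1)\Rightarrow C.
\end{aligned}$$
As long as no rule transition fires, two twins together hold at most one token. So no rule transition is ever enabled, and the ring is 1-bounded.

Call a marking *honest* if it marks $g(0)$, otherwise marks only $a$- and $b$-places, and never marks both $a(i)$ and $b(i\oplus D)$.

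**Lemma 11.**

1. For $n\ge D+2$, a single local parameterized invariant refutes every marking that marks both $a(i)$ and $b(i+D)$ for some $i<n-D$.
2. Honest markings are neutral, and no trap refutes them.

*Proof.* (1) Take $a(i)$ and $b(i+D)$. For $0\le t<D$, add $g(i+1+t)$ and the places encoding the value $t$ at that index. Add all twins. The resulting set satisfies the three conditions above, and $a(i)$ is its only initially marked place. The sets for different $i$ are rotations of each other.

(2) By the transitions for (R2), a trap containing $a(i)$ or $g(i)$ contains $g(i\oplus1)$. So every initially marked trap contains $g(0)$, which is marked.

If the preset of a transition avoids a siphon, so does its postset. An initially unmarked siphon avoids $g(0)$ and all $a(i)$. Using the twin transitions and (R2), it avoids all $g(i)$. It then avoids all counter places and all twins, and by (R1) all $b(i)$. So it is empty.

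Let $Q$ be 1-balanced with $b(i\oplus D)\in Q$. By (R1), $\mathit{val}(i\oplus D)=D-1$. By (R4), the value decreases by one with each step to the left, down to $\mathit{val}(i\oplus1)=0$. By (R3), $a(i)\in Q$.

Now map each marked $b(i\oplus D)$ to $a(i)$, and each other marked place to itself. For an honest $M$ this map is injective. It sends marked places of $Q$ to initially marked places of $Q$. Hence $M(Q)\le M_0(Q)$. ∎

### 6.2 Counting with delay lines

Let $\mathcal R_k$ be the disjoint union of the path ring $\mathcal P(\{\mathsf l,\mathsf r,\dashv\},1)$ and three delay lines, indexed by $\sigma\in\{0,1,\diamond\}$.

Consider a word $u=u_0\cdots u_{n-1}$ over $\{0,1,\diamond\}$ with $u_0=\diamond$. Let $u^+$ be obtained by adding one to every maximal block of digits, least significant digit first, and discarding the last carry. An *overflow* of $u$ is the last position of a factor in $\diamond1^*\diamond$.

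A marking is unsafe if there is such a word $u$, with a first overflow $h$, for which the following hold.

- The place $a^\sigma(i)$ is marked iff $u^+_i=\sigma$, and $b^\sigma(i)$ is marked iff $u_i\ne\sigma$.
- The marking of the path ring is consistent.
- The only unmarked $s$-place is $s(0)$, and the only unmarked $\dashv$-place is ${\dashv}(h)$.
- For every $i$, exactly one of $\mathsf l(i),\mathsf r(i)$ is unmarked.

This is a regular property. It mentions a fixed set of place names and does not depend on $k$.

**Theorem 12.** For $k\ge2$, the ring $\mathcal R_k$ is 1-bounded and safe, has $O(k)$ place names and $O(k^3)$ patterns, and has an explanation. For infinitely many $n$, every set of invariants proving $\mathcal R_k(n)$ meets at least $2^{2^{2^k}}$ orbits. In particular, every explanation has at least this size.

*Proof.* Every unsafe marking is refuted by the path that follows its unmarked places from $s(0)$ to ${\dashv}(h)$. So the ring is safe.

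*An explanation exists.* Let $H=D\,2^{D-1}$, and consider an unsafe marking with $n\ge H+2$. If $u_{i+D}\ne u_i^+$ for some $i<n-D$, then Lemma 11(1) refutes it in the delay line $\sigma=u_i^+$.

Otherwise, $u_{i+D}=u_i^+$ for all $i<n-D$. Then $u_D=\diamond$, and the first two symbols $\diamond$ enclose a block of $\lambda\le D-1$ digits. This block reappears, incremented, every $D$ positions. After some $t<2^\lambda$ increments it consists of ones. Hence $h\le tD+\lambda+1\le H$. So three parameterized 1-balanced sets and the parameterized traps for the path words of length at most $H$ form an explanation.

*The lower bound.* Let $n\ge2H$ be a multiple of $H$. Let $u$ consist of $n/D$ blocks, where the $t$-th block, counted from 0, is $\diamond$ followed by $t\bmod2^{D-1}$ written with $D-1$ digits. Then $u_{i\oplus D}=u_i^+$ for all $i$, and the first overflow is $H$.

Mark the $a$- and $b$-places according to $u$, mark $g(0)$ in each delay line, and leave their other places empty. All three delay lines are then honestly marked. In the path ring, choose freely which of $\mathsf l(i),\mathsf r(i)$ is unmarked for $0<i<H$, and fix this choice for the other indices. We obtain $2^{H-1}$ unsafe markings.

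By Lemmas 1 and 11(2), an invariant $Q$ refuting one of them is a trap whose part in the path ring is refuting. Its only $s$-place is $s(0)$. So no other member of its orbit refutes any of these markings.

By Lemma 1(3), $Q$ contains a path from $0$, and all places of this path are unmarked. The path cannot end before index $H$, so it determines all the free choices. Each orbit therefore refutes at most one of the $2^{H-1}$ markings. Since $D\ge4$, we have $H-1\ge2^D$. ∎

The bad pairs of $\mathcal R_k$ are accepted by an automaton with a constant number of states. So Theorem 12 matches Theorem 10, up to a constant factor in the top exponent.

## 7. Conclusion

For fully symmetric rings, the loop of [5] can be replaced by a procedure that finds an explanation whenever one exists. No such procedure can keep the number of invariants within any function of the optimum, and in the worst case the optimum itself is triply exponential.

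Our bounds count traps, siphons and 1-balanced sets up to rotation. They do not bound the length of an arbitrary WS1S description: the formula for "all traps" is short, but it is exactly the monolithic proof that explanations are meant to replace.

**Future work.** The ring $\mathcal N_m$ has $2^{\Theta(m\log m)}$ place names, so our undecidable gap grows slowly with the size of the net. We do not know the best computable approximation ratio as a function of that size. Theorem 12 uses 1-balanced sets and an initial marking with a distinguished process, and we leave open the exact bound when either is unavailable.
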